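\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm,hyperref}
\usepackage[lite,alphabetic]{amsrefs}
\usepackage[letterpaper, portrait, margin=28mm]{geometry}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\So}{\mathrm{S}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newcounter{dummy} \numberwithin{dummy}{section}
\newtheorem{theorem}[dummy]{Theorem}
\newtheorem{proposition}[dummy]{Proposition}
\newtheorem{corollary}[dummy]{Corollary}
\newtheorem{question}[dummy]{Question}

\begin{document}

\title{Dispersed subspaces of Banach lattices and hereditary failure of stable phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An infinite dimensional subspace of an order continuous Banach lattice contains either an almost disjoint sequence or an infinite dimensional subspace without almost disjoint pairs, that is, one which does stable phase retrieval. We show that in general no step of this passage from sequences to pairs can be made. For every $n\ge2$ we construct a reflexive subspace of $\Co[0,1]$ without almost disjoint $(n+1)$-tuples, all of whose infinite dimensional subspaces contain almost disjoint $n$-tuples. The same can happen to an isometric copy of $\ell_p$ in $\ell_\infty(\ell_p)$, $1\le p<\infty$, but never to a copy of $c_0$. This answers a question of Bilokopytov, and leads to characterizations of order continuity and of scattered compact spaces.

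MSC2020 46B42, 46B03, 46B20.
\end{abstract}

\section{Introduction and preliminaries}

A subspace of a Banach lattice is dispersed if it contains no almost disjoint sequence \cite{gmm}. Using $n$-tuples in place of sequences gives the stronger notion of an $n$-dispersed subspace \cite{gm2}. Freeman, Oikhberg, Pineau and Taylor \cite{fopt} showed that the case $n=2$ is equivalent to stable phase retrieval (SPR), i.e. to an inequality $\|f-g\|\wedge\|f+g\|\le C\left\||f|-|g|\right\|$ on the subspace. In an order continuous Banach lattice this scale of properties collapses. Every dispersed subspace is $n$-dispersed for some $n$ (see \cite{gm2} and \cite[Corollary 4.9]{bil}), and, if it is infinite dimensional, it contains an infinite dimensional SPR subspace \cite[Theorem 5.1]{fopt}. The last result sharpens the Kadec--Pe\l czy\'nski dichotomy, and its proof takes place in $L_1$.

Bilokopytov asked in \cite[Question 3.5(i)]{bil} whether this theorem holds in all Banach lattices, and whether one can at least always descend by one step, from an infinite dimensional $(n+1)$-dispersed subspace to an infinite dimensional $n$-dispersed one. Large SPR subspaces of $\Co(K)$ have since been constructed in \cites{gh,ght}. There one is free to choose the embedding, whereas the question is about what can be found inside a given subspace. To our knowledge it has remained open.

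We answer both parts in the negative. Call an infinite dimensional subspace \emph{nowhere $n$-dispersed} if none of its infinite dimensional subspaces is $n$-dispersed. Our main results state that for every integer $n\ge2$:
\begin{itemize}
\item $\Co[0,1]$ has a reflexive subspace which is $(n+1)$-dispersed and nowhere $n$-dispersed (Theorem \ref{main});
\item for every $1\le p<\infty$, the lattice $\ell_\infty(\ell_p)$ contains an isometric copy of $\ell_p$ which is $(n+1)$-dispersed and nowhere $n$-dispersed (Theorem \ref{lp}).
\end{itemize}
In particular, a Hilbertian subspace without almost disjoint triples may fail SPR on each of its infinite dimensional subspaces. We deduce that the theorem from \cite{fopt} characterizes order continuity among $\sigma$-order complete Banach lattices (Theorem \ref{oc}), and that the descent is possible in $\Co(K)$ exactly when $K$ is scattered (Theorem \ref{scat}).

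Both examples come from a single space, built in Section \ref{space}, whose norming functionals are trees carrying labels. Every block subspace contains vectors which can only be detected by trees with a prescribed label. Hence, forbidding certain labels to occur together creates almost disjoint tuples everywhere. The difficulty is to avoid creating longer ones. The new ingredient is a restriction on the labels which allows any two trees to be trimmed until only their roots can interfere.

The rest of the construction adapts known techniques. The space is a variant of the spaces of Schlumprecht \cite{sch} and Argyros--Deliyanni \cite{ad}. Condition (T2) below is a constraint of the kind introduced by Odell and Schlumprecht (see \cite{os2}) and imposed on weights by Argyros and Motakis \cite{am}. We use the blocking argument of James \cite{james} and the rapidly increasing sequences of \cites{sch,gowm}. After treating $\Co[0,1]$ in Section \ref{c01}, we move the construction to $\ell_p$ in Section \ref{slp} by the entropy method from the solution of the distortion problem \cite{os}. Section \ref{role} contains the positive results: $c_0$ cannot replace $\ell_p$ in the second theorem, and the subspace in the first one cannot be Hilbertian.\medskip

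All spaces are real, and all subspaces are closed. Let $E$ be a subspace of a Banach lattice $F$, and let $\So_E$ be its unit sphere. Then $E$ is \emph{dispersed} if no disjoint $(f_k)_{k\in\N}\subset\So_F$ satisfies $d(f_k,E)\to0$. For $2\le n\le\infty$, it is \emph{$n$-dispersed} if there is $r>0$ such that every disjoint $n$-tuple in $\So_F$ (sequence, if $n=\infty$) has a term at distance at least $r$ from $E$. This property weakens as $n$ grows, and it always implies that $E$ is dispersed.

The \emph{overlap} of $e,f\in F$ is $\omega(e,f):=\left\||e|\wedge|f|\right\|$. It is $1$-Lipschitz in each variable. A family is \emph{$\varepsilon$-disjoint} if the overlap of any two of its terms is less than $\varepsilon$.

\begin{proposition}\label{over}
\item[(i)] For finite $n$, $E$ is $n$-dispersed if and only if, for some $\varepsilon>0$, there is no $\varepsilon$-disjoint $n$-tuple in $\So_E$. For $n=2$ this is equivalent to SPR.
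\item[(ii)] If $F=\Co(K)$, the first equivalence also holds for $n=\infty$.
\end{proposition}
\begin{proof}
(i) is \cite[Proposition 3.3]{bil} together with \cite[Theorem 3.4]{fopt}.

(ii): A unit vector at distance less than $r$ from $E$ is at distance less than $2r$ from $\So_E$. So a disjoint sequence of such vectors yields a $4r$-disjoint sequence in $\So_E$. Conversely, if $(f_k)\subset\So_E$ is $\varepsilon$-disjoint and $\varepsilon<1$, the functions $(f_k-\varepsilon)^+-(f_k+\varepsilon)^-$ are disjoint, and their normalizations are within $2\varepsilon$ of $E$.
\end{proof}

Operations on $c_{00}$ are coordinatewise, $(e_i)$ is the unit vector basis, and $\la f,x\ra:=\sum_i f(i)x(i)$. Non-zero vectors $x_1,x_2,\dots$ are \emph{successive} if $\max\supp x_l<\min\supp x_{l+1}$ for all $l$. An infinite sequence of successive vectors is a \emph{block sequence}, and its closed span is a \emph{block subspace}.

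Suppose that $E$ has a basis and Proposition \ref{over} applies. To show that $E$ is $n$-dispersed it suffices to consider finitely supported vectors. To show that $E$ is nowhere $n$-dispersed it suffices to find normalized $\varepsilon$-disjoint $n$-tuples, for all $\varepsilon>0$, in every block subspace. Indeed, by the gliding hump argument, for every infinite dimensional $Y\subset E$ there is a block subspace whose unit vectors all lie within $\varepsilon$ of $\So_Y$.

\section{A space normed by labelled trees}\label{space}

Put $m_1:=8$, and define recursively
$$D_j:=1+\sum_{i<j}n_i,\qquad n_j:=(2m_j)^jD_j,\qquad m_{j+1}:=n_j.$$
Then $D_jm_j/n_j\le2^{-j}$ and $\log m_j/\log n_j\to0$. Consequently, for all $N\ge2$, $C\ge1$ and $\delta>0$ there are $s,j\in\N$ with
\begin{equation}\label{par}
N^s\le n_j\quad\text{and}\quad\log(Cm_j)<\delta s.
\end{equation}
The \emph{level} of $j\in\N$ is $\lfloor\sqrt j\rfloor$. For $A,B\subset\N$ we write $A\prec B$ if every element of $A$ has a lower level than every element of $B$. This holds vacuously if either set is empty.

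We define \emph{trees} inductively. A tree is an element $f$ of $c_{00}^+$, considered together with the way it was built, and it has a finite set $L(f)\subset\N$ of \emph{labels}. The vector $0$ and the \emph{leaves} $e_i$ are trees without labels. Next, let $j\in\N$, and let $f_1,\dots,f_d$, where $1\le d\le n_j$, be successive trees such that:
\begin{itemize}
\item[(T1)] $\{j\}\prec L(f_r)$ for every $r$, and $L(f_r)\prec L(f_s)$ whenever $r<s$;
\item[(T2)] if $r<s$, then every label of $f_s$ exceeds $\max\supp f_r$.
\end{itemize}
Then $f:=\frac1{m_j}(f_1+\dots+f_d)$ is a tree with \emph{root} $j$, \emph{children} $f_1,\dots,f_d$, and $L(f):=\{j\}\cup\bigcup_rL(f_r)$. Note that $\|f\|_\infty\le1/m_j$ and $j=\min L(f)$.

The \emph{subtrees} of $f$ are $f$ and the subtrees of its children. The \emph{coefficient} of a subtree is the product of the numbers $1/m_i$ over the roots $i$ of the subtrees which properly contain it. By (T1), the roots of distinct subtrees have distinct levels. In particular, each label is used only once. The \emph{restriction} of a tree to a subset of $\N$ is again a tree, with no new labels: we delete the leaves outside the set, and the subtrees which become $0$.

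Let $W$ be the set of all trees, and let $W_w$ be the set of trees with no label less than $w$. Let $H$ and $H_w$ be their convex hulls in $c_{00}$.

For a finite $S\subset\N$, the elements of $H$ supported in $S$ form the convex hull of finitely many trees. Indeed, suppose that a tree $f$ supported in $S$ has a subtree $g$ whose root $j$ satisfies $m_j\ge|S|$. Then $\|g\|_1\le1$, so $f$ is a convex combination of the trees obtained by deleting $g$ or replacing it with one of its leaves. Hence only trees with bounded labels are needed, and finitely many of those are supported in $S$.

Let $X$ be the completion of $c_{00}$ under
$$\|x\|:=\max_{f\in W}\la f,|x|\ra.$$
Then $(e_i)$ is a normalized $1$-unconditional basis of $X$.

\begin{proposition}\label{dec}
Let $f\ne0$ be a tree, and let $w\in\N$. Let $g_1,\dots,g_d$ be the maximal subtrees of $f$ which belong to $W_w$, listed successively, and let $c_1,\dots,c_d\le1$ be their coefficients. Then $f=\sum_sc_sg_s$ and $d\le D_w$. For $s\ge2$, all labels of $g_s$ exceed $\min\supp f$.
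\end{proposition}
\begin{proof}
Start with $f$, and as long as there is a term with a root $i<w$, expand it into its children. This adds fewer than $n_i$ terms, and happens at most once for each $i$. For the last claim apply (T2) to the smallest subtree containing both $g_1$ and $g_s$.
\end{proof}

Subsequences are always renumbered. This preserves a condition such as $h_l\in H_l$, since the sets $H_w$ decrease.

\begin{proposition}\label{far}
\item[(i)] Let $(g_l)\subset H$ be a block sequence, and let $\eta>0$. After passing to a subsequence, there are $D\ge1$ and $h_l\in H_l$ such that $g_l-Dh_l\in\eta H$ for every $l$.
\item[(ii)] Let $(h_l)$ be a block sequence with $h_l\in H_l$, and let $j\in\N$. After passing to a subsequence, every sum of at most $n_j$ distinct terms belongs to $m_jH$.
\end{proposition}
\begin{proof}
(i): For a tree $f$ define a measure $\nu_f$ on $\N$ as follows. If a subtree with root $j$ contains the first leaf of $f$, let $\nu_f(j)$ be its coefficient; otherwise let $\nu_f(j):=0$. These subtrees are nested, so $\nu_f(\N)\le\sum_{t\ge0}8^{-t}\le2$.

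Let $w\le w'\le\min\supp f$. In Proposition \ref{dec} all subtrees except the first belong to $W_{w'}$. The first one either belongs to $W_{w'}$, or has a root $j\in[w,w')$ and coefficient $\nu_f(j)$. Therefore
$$f\in D_wH_{w'}+\nu_f\left([w,w')\right)H.$$
Write $g_l$ as a convex combination of trees supported in $\supp g_l$, and let $\nu_l$ be the same combination of their measures. By convexity, the last inclusion holds for $g_l$ and $\nu_l$ whenever $w\le w'\le\min\supp g_l$.

We may assume that $\nu_l$ converges pointwise to a measure $\nu$, which is finite. Fix $w$ with $\nu([w,\infty))<\eta$, and put $D:=D_w$. Then for every $w'\ge w$ we have $g_l\in DH_{w'}+\eta H$ for all large $l$, and the claim follows.\medskip

(ii): Write each $h_l$ as a convex combination of trees from $W_l$ supported in $\supp h_l$. Choose the first index on a higher level than $j$. Choose each further index beyond the supports, and on a higher level than the labels, of all trees used for the previous terms. Now take at most $n_j$ terms and pick one tree from each. The non-zero ones satisfy (T1) and (T2), so their sum is in $m_jW$. It remains to average over the picks.
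\end{proof}

Let $y\in c_{00}$ satisfy $\|y\|\le1$. We call $y$
\begin{itemize}
\item \emph{$w$-flat} if $\la f,|y|\ra\le2/m_i$ for every tree $f$ with a root $i<w$;
\item \emph{$j$-pure} if $\la f,|y|\ra\le2^{-j}$ for every tree $f$ with $j\notin L(f)$.
\end{itemize}

\begin{proposition}\label{flat}
\item[(i)] If $N=n_w$, the sum of $N$ successive vectors of norm at most $1/N$ is $w$-flat.
\item[(ii)] Let $(y_l)$ be a block sequence in which $y_l$ is $l$-flat. For every $j$ there are $l_1<\dots<l_{n_j}$ such that $\frac{m_j}{4n_j}\sum_ry_{l_r}$ is $j$-pure.
\end{proposition}
\begin{proof}
(i): A tree with a root $i<w$ has at most $N$ children. Both families are successive, so there are at most $2N$ pairs consisting of a child and a summand whose supports meet. Each pair contributes at most $\frac1{m_iN}$.\medskip

(ii): Choose $j<l_1<l_2<\dots$ with $m_{l_r}\ge\sum_{q<r}\|y_{l_q}\|_1$, and let $y:=\sum_{r\le n_j}|y_{l_r}|$. If $g$ is a leaf, then $\la g,y\ra\le1$. If $g$ has root $j$, then $\la g,y\ra\le2n_j/m_j$ by flatness.

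Let $g$ have a root $i>j$. The terms with $l_r>i$ contribute at most $2n_j/m_i\le2$ in total. Among the other terms the last one, say $y_{l_r}$, contributes at most $1$, and the preceding ones contribute at most $m_{l_r}\|g\|_\infty\le1$. Thus $\la g,y\ra\le4$.

Now decompose an arbitrary tree $f\neq0$ by Proposition \ref{dec} with $w=j$. At most one of the subtrees has root $j$, and none does if $j\notin L(f)$. Hence $\frac{m_j}{4n_j}\la f,y\ra$ is at most $D_jm_j/n_j\le2^{-j}$ if $j\notin L(f)$, and at most $2^{-j}+\frac12\le1$ in general.
\end{proof}

Given $N^s$ vectors and $0\le t\le s$, split them into $N^{s-t}$ groups of $N^t$ consecutive terms. The sums over these groups will be called the \emph{blocks of generation $t$}.

\begin{proposition}\label{pure}
For every $j$, each block subspace of $X$ contains a $j$-pure vector of norm at least $\frac18$. The space $X$ is reflexive.
\end{proposition}
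\begin{proof}
Let $(x_l)$ be a normalized block sequence, let $w\in\N$, and put $N:=n_w$. Choose trees $g_l$ supported in $\supp x_l$ with $\la g_l,|x_l|\ra=1$. Proposition \ref{far}(i) with $\eta=\frac12$ gives, along a subsequence, $h_l\in H_l$ supported in $\supp x_l$ with $\la h_l,|x_l|\ra\ge\frac1{2D}$. By \eqref{par} there are $s,j$ with $N^s\le n_j$ and $2Dm_j<2^s$. By Proposition \ref{far}(ii) we may assume that
\begin{equation}\label{low}
\Big\|\sum_{l\le N^s}x_l\Big\|\ge\frac{N^s}{2Dm_j}>\left(\frac N2\right)^s.
\end{equation}
Let $M_t$ be the largest norm of a block of generation $t$. Since $M_0=1$, we have $M_t>\frac N2M_{t-1}$ for some $t$. Divide a block of generation $t$ and norm $M_t$ by $NM_{t-1}$. By Proposition \ref{flat}(i) the result is $w$-flat, and its norm exceeds $\frac12$. As $2/m_i\le\frac14$ for all $i$, any tree which norms it belongs to $W_w$.

Applying this to tails of the original sequence, we find in its span a block sequence $(y_l)$, where $y_l$ is $l$-flat, and trees $f_l\in W_l$ supported in $\supp y_l$ with $\la f_l,|y_l|\ra>\frac12$. Let now $j$ be arbitrary. Propositions \ref{far}(ii) and \ref{flat}(ii) give a set $I$ of $n_j$ indices such that $\frac1{m_j}\sum_{l\in I}f_l\in H$ and $y:=\frac{m_j}{4n_j}\sum_{l\in I}y_l$ is $j$-pure. Pairing the former with $|y|$ yields $\|y\|\ge\frac18$.

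Since $N$ in \eqref{low} can be arbitrarily large, $(x_l)$ is not equivalent to the basis of $c_0$. Since $\|y_l\|>\frac12$ and $\|\sum_{l\in I}y_l\|\le4n_j/m_j$, it is not equivalent to the basis of $\ell_1$. By James' theorem on unconditional bases (see \cite[Section 3.3]{ak}), $X$ is reflexive.
\end{proof}

The next fact is the reason for imposing (T1).

\begin{proposition}\label{trim}
Let $x,x'\in c_{00}^+$ have norm at most $1$, and let $f,f'$ be trees with $\la f,x\ra=\la f',x'\ra=1$. There are restrictions $\tilde f,\tilde f'$ of $f,f'$ with $\la\tilde f,x\ra,\la\tilde f',x'\ra\ge\frac14$, such that a label of $\tilde f$ and a label of $\tilde f'$ can have the same level only if they are the roots of $f$ and $f'$.
\end{proposition}
\begin{proof}
If one of the trees is a leaf, no change is needed. Otherwise, let the \emph{share} of a child be its contribution to $\la f,x\ra$ or to $\la f',x'\ra$. Every share is at most $\frac18$, and in each tree the shares add up to $1$.

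For an integer $k\ge0$, call a child \emph{$k$-low} if all its labels have level at most $k$, and \emph{$k$-high} if they all have level greater than $k$. Leaves are both. Take the least $k$ for which the $k$-low children of one of the trees, say $f$, have total share at least $\frac12$.

We claim that the $k$-high children of $f'$ have total share at least $\frac38$. If $k=0$, all children are $k$-high. If $k>0$, a child which is neither $k$-high nor $(k-1)$-low has a label of level at most $k$ and a label of level at least $k$. By (T1), $f'$ has at most one such child. Its $(k-1)$-low children have total share less than $\frac12$, and the claim follows.

Keep only the $k$-low children of $f$ and the $k$-high children of $f'$. By (T1), each tree has at most one child with a label on the level of the root of the other tree. Discard these children as well.
\end{proof}

Fix $2\le n\le\infty$. We call two labels \emph{adjacent} if they have the same level and are not congruent modulo $n$; for $n=\infty$ the last condition means that they are distinct. For finite $k\le n$ and $q\ge k$, the labels $q^2,\dots,q^2+k-1$ are pairwise adjacent. Two trees \emph{conflict} if a label of one is adjacent to a label of the other. No tree conflicts with itself.

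\begin{corollary}\label{two}
Suppose that we are given $n+1$ pairs $(f_a,x_a)$, or infinitely many if $n=\infty$, where $f_a\in W$, $x_a\in c_{00}^+$, $\|x_a\|\le1$ and $\la f_a,x_a\ra=1$. Then there are $a\ne b$ and restrictions $\tilde f_a,\tilde f_b$ of $f_a,f_b$ which do not conflict and satisfy $\la\tilde f_a,x_a\ra,\la\tilde f_b,x_b\ra\ge\frac14$.
\end{corollary}
\begin{proof}
A set of pairwise adjacent labels is finite and has at most $n$ elements. So there is a pair of our trees in which one is a leaf, or whose roots are not adjacent. Apply Proposition \ref{trim} to that pair.
\end{proof}

\section{$n$-dispersed subspaces of $\Co[0,1]$}\label{c01}

We first record how a norming set produces an embedding with prescribed overlaps.

\begin{proposition}\label{emb}
Let $Y$ be a Banach space with basis $(e_i)$, and let $A\subset c_{00}^+$ satisfy $\|y\|_Y=\sup_{g\in A}\la g,|y|\ra$ for $y\in c_{00}$. Let $\Gamma$ be the set of all $\gamma$ such that $|\gamma|\le g$ for some $g\in A$. Then there is a continuous map $\varphi$ from $[0,1]$ onto the weak* closure $\overline\Gamma$. The formula $Jy(t):=\la\varphi(t),y\ra$ defines an isometric embedding $J:Y\to\Co[0,1]$ with
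$$\omega(Jx,Jy)=\sup_{\gamma\in\Gamma}|\la\gamma,x\ra|\wedge|\la\gamma,y\ra|.$$
\end{proposition}
\begin{proof}
Only the existence of $\varphi$ needs an argument. The set $\overline\Gamma$ is compact and metrizable, and its topology is that of coordinatewise convergence. It is invariant under multiplication by elements of $[-1,1]^{\N}$. Given $\gamma,\gamma'\in\overline\Gamma$, let $\beta$ be the coordinatewise median of $0,\gamma,\gamma'$. The segments from $\gamma$ to $\beta$ and from $\beta$ to $\gamma'$ lie in $\overline\Gamma$, and between $\gamma\wedge\gamma'$ and $\gamma\vee\gamma'$. Hence the intersection of $\overline\Gamma$ with any product of intervals is path connected. So $\overline\Gamma$ is connected and locally connected, and the Hahn--Mazurkiewicz theorem applies.
\end{proof}

\begin{theorem}\label{main}
\item[(i)] For every integer $n\ge2$, $\Co[0,1]$ contains an isometric copy of the reflexive space $X$ which is $(n+1)$-dispersed and nowhere $n$-dispersed.
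\item[(ii)] $\Co[0,1]$ contains an isometric copy of $X$ which is $\infty$-dispersed and nowhere $k$-dispersed, for every finite $k\ge2$.
\end{theorem}
\begin{proof}
We prove both parts at once, taking $n=\infty$ in (ii). Let
$$A:=\left\{\tfrac12(f+f'):~f,f'\in W\text{ do not conflict}\right\}.$$
Since $W\subset A\subset H$, Proposition \ref{emb} provides $\Gamma$ and an isometry $J:X\to\Co[0,1]$.

Let $j,j'$ be adjacent, let $x$ be $j$-pure, and let $x'$ be $j'$-pure. If $f,f'$ do not conflict, then $L(f)\cup L(f')$ omits $j$ or $j'$. Therefore $\omega(Jx,Jx')\le2^{-(j\wedge j')}$. Take a finite $k\le n$ and $q\ge k$, and apply Proposition \ref{pure} to the labels $q^2,\dots,q^2+k-1$. After normalizing, we get in every block subspace $k$ unit vectors whose images have pairwise overlaps at most $8\cdot2^{-q^2}$. Hence $JX$ is nowhere $k$-dispersed.\medskip

Now take $n+1$ finitely supported unit vectors, or infinitely many if $n=\infty$. Apply Corollary \ref{two} to their moduli and norming trees. We get two of the vectors, $x$ and $x'$, and trees $f,f'$ which do not conflict, with $\la f,|x|\ra,\la f',|x'|\ra\ge\frac14$. The functionals $\gamma:=f\sgn x$, $\gamma':=f'\sgn x'$ and $\frac12(\gamma+\gamma')$ belong to $\Gamma$, and $\la\gamma,x\ra,\la\gamma',x'\ra\ge\frac14$.

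If $|\la\gamma,x'\ra|\ge\frac1{12}$ or $|\la\gamma',x\ra|\ge\frac1{12}$, then $\omega(Jx,Jx')\ge\frac1{12}$. Otherwise $\frac12(\gamma+\gamma')$ is at least $\frac12\left(\frac14-\frac1{12}\right)=\frac1{12}$ at both vectors, and the same conclusion holds. Proposition \ref{over} completes the proof.
\end{proof}

The one remaining step of the scale, from dispersed to $\infty$-dispersed, fails for a much simpler reason: the definition of a dispersed subspace involves no uniform constant.

\begin{proposition}\label{soft}
$\Co[0,1]$ contains an isomorphic copy of $c_0$ which is dispersed and nowhere $\infty$-dispersed.
\end{proposition}
\begin{proof}
Let $Y$ be $c_0$ with the norm determined by $A:=\{e_i+2^{-i}e_k:~i<k\}$, so that $\|y\|_\infty\le\|y\|_Y\le\frac32\|y\|_\infty$. Take $\varphi$ and $J$ from Proposition \ref{emb}. If $y,y'$ are successive unit vectors supported in $[i,\infty)$, then $\omega(Jy,Jy')\le2^{-i}$. Hence $JY$ is nowhere $\infty$-dispersed.

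Suppose that $(y_l)\subset\So_Y$ and $\|Jy_l-f_l\|\to0$, where $(f_l)$ is disjoint. Since $f_l\to0$ pointwise, $y_l\to0$ coordinatewise. Choose $k_l$ with $|y_l(k_l)|\ge\frac23$; then $k_l\to\infty$. Fix $r$ with $\|Jy_r-f_r\|<\frac13$, and put $i:=k_r$. For large $l$ choose $t_l$ with $\varphi(t_l)=e_i+2^{-i}e_{k_l}$. Then $|Jy_r(t_l)|\to|y_r(i)|\ge\frac23$, so eventually $f_r(t_l)\ne0$ and hence $f_l(t_l)=0$. But $\liminf_l|Jy_l(t_l)|\ge\frac23\cdot2^{-i}$, which contradicts $\|Jy_l-f_l\|\to0$.
\end{proof}

\section{$n$-dispersed copies of $\ell_p$}\label{slp}

In this section the norm of a sequence, when written without a subscript, is that of $X$. Let $\Delta:=\{u\in c_{00}^+:~\|u\|_1=1\}$. Following \cite{os}, we consider for $0\ne u\in c_{00}^+$ the entropy
$$\Phi(u):=\max_{g\in H}\la u,\log g\ra,$$
where the sum is taken over $\supp u$. The function $\Phi$ is finite and positively homogeneous. By compactness the maximum is attained at some $g$ with $\supp g=\supp u$. Let $x:=u/g$ on this set and $x:=0$ elsewhere. Differentiating at $g$ along the segment towards any $f\in H$ gives $\la f-g,x\ra\le0$. Thus
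$$u=gx,\qquad g\in H,\qquad\|x\|\le\|u\|_1.$$
We call this the \emph{factorization} of $u$; it goes back to Lozanovskii \cite{loz}.

\begin{proposition}\label{ent}
Let $(u_l)\subset\Delta$ be a block sequence, $w\in\N$ and $\varepsilon>0$. There are a convex combination $u$ of $(u_l)$, $h\in H_w$ and a $w$-flat $y\ge0$, such that $h$ and $y$ are supported in $\supp u$ and $\|u-hy\|_1\le\varepsilon$.
\end{proposition}
\begin{proof}
Let $\eta:=\frac\varepsilon5\wedge\frac12$ and $N:=n_w$. Take the factorizations $u_l=g_lx_l$. By Proposition \ref{far}(i) we may assume that $g_l-Dh_l\in\eta H$, where $h_l\in H_l$. Then $0\le Dh_lx_l\le u_l$ and $\|u_l-Dh_lx_l\|_1\le\eta$. Let $v_l\in\Delta$ be the normalization of $h_lx_l$. We have $\|u_l-v_l\|_1\le2\eta$ and $v_l\le2Dh_lx_l$. For any $g\in H$, Jensen's inequality gives
$$\la v_l,\log(g/h_l)\ra\le\log\la v_l,g/h_l\ra\le\log\left(2D\la g,x_l\ra\right)\le\log2D.$$
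Hence $\la v_l,\log h_l\ra\ge\Phi(v_l)-\log2D$.

By \eqref{par} there are $s,j$ with $N^s\le n_j$ and $\log(2Dm_j)<\eta^2s$. By Proposition \ref{far}(ii) we may assume that $\frac1{m_j}\sum_{l\le N^s}h_l\in H$. Using this element in the definition of $\Phi$, we get
$$\Phi\Big(\sum_{l\le N^s}v_l\Big)\ge\sum_{l\le N^s}\Phi(v_l)-sN^s\eta^2.$$
Let $\Sigma_t$ be the sum of the values of $\Phi$ on the blocks of generation $t$ formed from $v_1,\dots,v_{N^s}$. Then $\Sigma_t\ge\Sigma_{t-1}-N^s\eta^2$ for some $t$. So, on one of the $N^{s-t}$ blocks of generation $t$, the value of $\Phi$ is at least the sum of its values on the $N$ constituent blocks minus $N^t\eta^2$. Dividing this block by $N^t$, we obtain $v=v^1+\dots+v^N\in\Delta$ with successive summands such that
$$\|v^r\|_1=\frac1N\quad\text{and}\quad\Phi(v)\ge\sum_r\Phi(v^r)-\eta^2.$$
The corresponding average $u$ of the vectors $u_l$ satisfies $\|u-v\|_1\le2\eta$ and $\supp v\subset\supp u$.\medskip

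Take the factorizations $v^r=g^ry^r$. By Proposition \ref{flat}(i), $y:=\sum_ry^r$ is $w$-flat. Let $g\in H$ attain $\Phi(v)$ and be supported in $\supp v$. Since $\log\tau\le2(\sqrt\tau-1)$ for $\tau>0$,
$$-\eta^2\le\Phi(v)-\sum_r\Phi(v^r)=\la v,\log(gy/v)\ra\le2\la\sqrt v,\sqrt{gy}\ra-2.$$
As $\|gy\|_1\le1$, it follows that $\|\sqrt v-\sqrt{gy}\|_2\le\eta$. By the Cauchy--Schwarz inequality, $\|v-gy\|_1\le2\eta$.

Finally, write $g$ as a convex combination of trees, and split it as $g=h+h'$. Here $h\in H_w$ collects the trees from $W_w$, and $h'$ collects the trees with roots less than $w$, of total weight $\lambda$. By flatness $\la h',y\ra\le\lambda/4$, so $1-2\eta\le\la g,y\ra\le1-\lambda+\lambda/4$. Therefore $\|h'y\|_1\le\lambda/4\le\eta$, and $\|u-hy\|_1\le5\eta$.
\end{proof}

Let $B_j:=\{4hy:~h\in H,\ y\ge0\text{ is }j\text{-pure}\}$.

\begin{corollary}\label{asym}
Let $(u_l)\subset\Delta$ be a block sequence, $j\in\N$ and $0<\varepsilon<1$. There are a convex combination $u$ of $(u_l)$ and $v\in B_j$ with $\supp v\subset\supp u$ and $\|u-v\|_1\le\varepsilon$.
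\end{corollary}
\begin{proof}
Apply Proposition \ref{ent} to tails of $(u_l)$. We get successive convex combinations $u^l$, together with $h_l\in H_l$ and $l$-flat $y_l\ge0$ supported in $\supp u^l$, such that $\|u^l-h_ly_l\|_1\le\varepsilon$. Propositions \ref{far}(ii) and \ref{flat}(ii) give a set $I$ of $n_j$ indices such that $h:=\frac1{m_j}\sum_{l\in I}h_l\in H$ and $y:=\frac{m_j}{4n_j}\sum_{l\in I}y_l$ is $j$-pure. Take $u:=\frac1{n_j}\sum_{l\in I}u^l$ and $v:=4hy=\frac1{n_j}\sum_{l\in I}h_ly_l$.
\end{proof}

\begin{theorem}\label{lp}
For every $1\le p<\infty$ and every integer $n\ge2$, the Banach lattice $\ell_\infty(\ell_p)$ contains an isometric copy of $\ell_p$ which is $(n+1)$-dispersed and nowhere $n$-dispersed.
\end{theorem}
\begin{proof}
Put $\delta_{jj'}:=4\cdot2^{-(j\wedge j')/2}$. Call a pair $(P,Q)$ of finitely supported non-negative matrices on $\N^2$ \emph{admissible} if the row sums of $P$ and the column sums of $Q$ are at most $1$, and
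\begin{equation}\label{adm}
\sum_{i,k}\sqrt{v(i)P(i,k)\,v'(k)Q(i,k)}\le\delta_{jj'}
\end{equation}
whenever $j,j'$ are adjacent, $v\in B_j$ and $v'\in B_{j'}$. Such a pair defines contractive lattice homomorphisms $U,V:\ell_p\to\ell_p(\N^2)$ and a contraction $T$ by
$$Uz(i,k):=P(i,k)^{1/p}z(i),\qquad Vz(i,k):=Q(i,k)^{1/p}z(k),\qquad T:=\tfrac12(U+V).$$
These operators $T$ have finite matrices, so some sequence $T_1,T_2,\dots$ of them is dense among them in the operator norm. Identify $\ell_p(\N^2)$ with $\ell_p$, and let $Jz:=(z,T_1z,T_2z,\dots)$. Then $J:\ell_p\to\ell_\infty(\ell_p)$ is an isometric embedding, and
$$\omega(Jz,Jz')=\left\||z|\wedge|z'|\right\|_p\vee\sup_T\left\||Tz|\wedge|Tz'|\right\|_p.$$

We first show that $J\ell_p$ is nowhere $n$-dispersed. Let $j,j'$ be adjacent, and let $z,z'$ be disjoint with $|z|^p\in B_j$ and $|z'|^p\in B_{j'}$. Since $U$ and $V$ preserve disjointness,
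$$|Tz|\wedge|Tz'|\le\tfrac12\left(|Uz|\wedge|Vz'|+|Uz'|\wedge|Vz|\right).$$
The minimum of two non-negative numbers is at most their geometric mean, so \eqref{adm} yields $\omega(Jz,Jz')\le\delta_{jj'}^{1/p}$.

Let $(z_l)$ be a normalized block sequence in $\ell_p$, and let $0<\varepsilon<1$. For any $j$, Corollary \ref{asym} gives a convex combination $u=\sum_lt_l|z_l|^p$ and $v\in B_j$ supported in $\supp u$ with $\|u-v\|_1\le\varepsilon^p$. The unit vector $z:=\sum_lt_l^{1/p}z_l$ is then within $\varepsilon$ of $v^{1/p}\sgn z$. Do this for $j=q^2,\dots,q^2+n-1$, where $q\ge n$, on successive parts of $(z_l)$. We get $n$ unit vectors in its span whose images have pairwise overlaps at most $2\varepsilon+(4\cdot2^{-q^2/2})^{1/p}$. This can be made arbitrarily small.\medskip

We now show that $J\ell_p$ is $(n+1)$-dispersed. Suppose that $n+1$ unit vectors have $\varepsilon$-disjoint images, where $\varepsilon<1/n$. Then they are $\varepsilon$-disjoint in $\ell_p$. Keep each coordinate only in one of the vectors where its modulus is largest; this moves every vector by less than $n\varepsilon$. After truncating and normalizing, we get disjoint finitely supported unit vectors with $(4n+1)\varepsilon$-disjoint images. So it is enough to prove that for any disjoint finitely supported unit vectors $z_0,\dots,z_n$ there are $a\ne b$ with
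\begin{equation}\label{goal}
\omega(Jz_a,Jz_b)\ge\tfrac12(16n^2)^{-1/p}.
\end{equation}

Take the factorizations $u_a:=|z_a|^p=g_ax_a$. Since $g_a\in H$, we can write $g_a=\Ex f_a$, where $f_0,\dots,f_n$ are random trees on a finite probability space without null points. Note that $\supp f_a\subset\supp u_a$. The variable $\la f_a,x_a\ra$ is at most $1$ and has mean $1$, so it is identically $1$. Thus Corollary \ref{two} applies to every outcome, and some fixed pair $a\ne b$ satisfies its conclusion on an event of probability at least $\binom{n+1}2^{-1}\ge n^{-2}$. On this event let $\tilde f_a,\tilde f_b$ be the resulting restrictions, and off it let them both be $0$. Put
$$\pi(i,k):=x_a(i)\,x_b(k)\,\Ex\big[\tilde f_a(i)\tilde f_b(k)\big].$$
The entries of $\pi$ add up to at least $(16n^2)^{-1}$. Its $i$-th row sum is at most $u_a(i)$, and its $k$-th column sum is at most $u_b(k)$. Let $P(i,k):=\pi(i,k)/u_a(i)$ and $Q(i,k):=\pi(i,k)/u_b(k)$, with the convention $0/0=0$.

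To see that $(P,Q)$ is admissible it remains to check \eqref{adm}. Let $j,j'$ be adjacent, $v=4hy\in B_j$ and $v'=4h'y'\in B_{j'}$. Put $\xi:=hx_a/g_a$ and $\xi':=h'x_b/g_b$. On $\supp u_a$ we have $x_a\sqrt{v/u_a}=2\sqrt{y\xi}$, and similarly for $b$. Hence the left-hand side of \eqref{adm} equals
$$4\,\Ex\Big[\big\la\tilde f_a,\sqrt{y\xi}\big\ra\big\la\tilde f_b,\sqrt{y'\xi'}\big\ra\Big]\le4\,\Ex\sqrt{\la\tilde f_a,y\ra\la\tilde f_b,y'\ra\la f_a,\xi\ra\la f_b,\xi'\ra}.$$
The trees $\tilde f_a$ and $\tilde f_b$ never conflict, so for each outcome $j\notin L(\tilde f_a)$ or $j'\notin L(\tilde f_b)$. By purity, $\la\tilde f_a,y\ra\la\tilde f_b,y'\ra\le2^{-(j\wedge j')}$. Moreover, $\Ex\la f_a,\xi\ra=\la h,x_a\ra\le1$, and likewise $\Ex\la f_b,\xi'\ra\le1$. The Cauchy--Schwarz inequality now gives \eqref{adm}.

For this pair $Vz_a=Uz_b=0$, because $z_a$ and $z_b$ are disjoint, while $|Uz_a|=|Vz_b|=\pi^{1/p}$. Thus $|Tz_a|=|Tz_b|=\frac12\pi^{1/p}$, which proves \eqref{goal}.
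\end{proof}

\section{The role of $c_0$ and of order continuity}\label{role}

We now turn to situations in which SPR subspaces do exist. The first result shows that Theorem \ref{lp} has no analogue for $c_0$, in any Banach lattice.

\begin{proposition}\label{czero}
Let $E$ be a subspace of a Banach lattice $F$ which is isomorphic to $c_0$. If, for some $c>0$, there is no $c$-disjoint sequence in $\So_E$, then $E$ contains an infinite dimensional SPR subspace.
\end{proposition}
\begin{proof}
Let $(x_i)\subset\So_E$ be equivalent to the basis of $c_0$, with $\|\sum_ia_ix_i\|\le M\|a\|_\infty$. By Ramsey's theorem we may assume that $\omega(x_i,x_k)\ge c$ for all $i<k$; in particular $c\le1$. Choose $\mu_{ik}\in F^*_+$ of norm one with $\mu_{ik}(|x_i|\wedge|x_k|)\ge c$.

The semi-norm $\mu_{ik}(|\cdot|)$ gives rise to an $L_1$-space, and by Grothendieck's theorem every operator $S$ from $c_0$ into an $L_1$-space has $2$-summing norm at most $K_G\|S\|$. Pietsch's domination theorem (see \cite[Chapters 2 and 3]{djt} for both results) therefore provides measures $\lambda_{ik}$ on $\N$, of mass at most $K_G^2M^2$, such that
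$$\mu_{ik}\Big(\Big|\sum_la_lx_l\Big|\Big)^2\le\sum_l\lambda_{ik}(l)a_l^2,\qquad a\in c_0.$$
Let $\lambda_i:=\lim_k\lambda_{ik}$ and $\lambda:=\lim_i\lambda_i$, pointwise along a free ultrafilter. These are finite measures. Define $\eta$ by $\sqrt{5\eta}=c^2/16$.

We choose an infinite set $I\subset\N$ inductively. If $S$ consists of its first $r-1$ elements, take the next element $k$ beyond $S$ so that:
\begin{itemize}
\item $\lambda(k)$, $\lambda_i(k)$ for $i\in S$, and $\lambda_{ii'}(k)$ for $i<i'$ in $S$ are all at most $2^{-r}\eta$;
\item $\lambda_k(S)\le\lambda(S)+\eta$, and $\lambda_{ik}(S\setminus\{i\})\le\lambda_i(S\setminus\{i\})+\eta$ for $i\in S$.
\end{itemize}
The set of such $k$ belongs to the ultrafilter. We obtain in turn $\lambda(I)\le\eta$, $\lambda_i(I\setminus\{i\})\le3\eta$ and $\lambda_{ik}(I\setminus\{i,k\})\le5\eta$, for all $i<k$ in $I$.

Let $I'$ consist of every second element of $I$. Let $x=\sum_la_lx_l$ and $y=\sum_lb_lx_l$, where $a,b\in\So_{c_0}$ are supported in $I'$. For $i<k$ in $I$ we have
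$$\omega(x,y)\ge\mu_{ik}\left(|a_ix_i+a_kx_k|\wedge|b_ix_i+b_kx_k|\right)-c^2/8.$$
If $|a_i|\wedge|b_i|\ge c/4$ for some $i$, take $k\in I\setminus I'$ beyond $i$; the first term is then at least $c^2/4$. Otherwise, after possibly interchanging $x$ and $y$, there are $i<k$ with $|a_i|=|b_k|=1$ and $|a_k|,|b_i|<c/4$; the first term is then at least $c/2$. In both cases $\omega(x,y)\ge c^2/8$. Since $\|x\|,\|y\|\le M$, the closed span of $(x_i)_{i\in I'}$ does SPR.
\end{proof}

The next result shows that Theorems \ref{main} and \ref{lp} cannot be merged into a Hilbertian example in $\Co[0,1]$.

\begin{proposition}\label{lpck}
Let $1<p<\infty$. Every subspace of $\Co(K)$ which is isomorphic to $\ell_p$ contains an infinite dimensional SPR subspace.
\end{proposition}
\begin{proof}
Let $J:\ell_p\to\Co(K)$ be an isomorphic embedding, and suppose that the conclusion fails for its range. By uniform convexity there is $\rho>1$ such that $\|a+b\|_p\vee\|a-b\|_p\ge\rho$ for all $a,b\in\So_{\ell_p}$.

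Let $Y$ be a block subspace, $\theta:=\|J|_Y\|$ and $\varepsilon:=\frac12(\rho-1)\theta$. No tail of $Y$ has an SPR image. So there are finitely supported $a_k,b_k\in\So_Y$ such that the vectors $|a_k|+|b_k|$ are successive and $\omega(Ja_k,Jb_k)\le2^{-k}\varepsilon$. Changing signs, we may assume that $\|a_k+b_k\|_p\ge\rho$.

Given $t\in K$, let $c_k$ be whichever of $a_k,b_k$ has the image of larger modulus at $t$. For $z=\sum_k\alpha_k(a_k+b_k)$ we get
$$|Jz(t)|\le\Big\|J\sum_k\alpha_kc_k\Big\|+\varepsilon\|\alpha\|_\infty\le(\theta+\varepsilon)\|\alpha\|_p\le\frac{1+\rho}{2\rho}\,\theta\|z\|_p.$$
Thus passing to a further block subspace reduces the norm of $J$ by a fixed factor. Iterating, we contradict the fact that $J$ is bounded from below.
\end{proof}

\begin{question}
Does every infinite dimensional superreflexive subspace of $\Co[0,1]$ contain an infinite dimensional SPR subspace?
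\end{question}

We can now determine exactly when the descent is possible in two standard classes of Banach lattices.

\begin{theorem}\label{oc}
For a $\sigma$-order complete Banach lattice $F$ and an integer $n\ge2$ the following conditions are equivalent:
\item[(i)] $F$ is order continuous;
\item[(ii)] Every infinite dimensional dispersed subspace of $F$ contains an infinite dimensional SPR subspace;
\item[(iii)] Every infinite dimensional $(n+1)$-dispersed subspace of $F$ contains an infinite dimensional $n$-dispersed subspace.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii) is \cite[Theorem 5.1]{fopt}, and (ii)$\Rightarrow$(iii) is clear.

(iii)$\Rightarrow$(i): If $F$ is not order continuous, it has a closed sublattice which is lattice isomorphic to $\ell_\infty$ (see \cite[Corollary 2.4.3]{mn}). Evaluation at the rationals embeds $\Co[0,1]$ into $\ell_\infty$ as a closed sublattice. By Proposition \ref{over}(i), for finite $k$ a lattice isomorphic embedding does not affect whether a subspace is $k$-dispersed. Hence Theorem \ref{main}(i) contradicts (iii).
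\end{proof}

\begin{theorem}\label{scat}
For a compact Hausdorff space $K$ and an integer $n\ge2$ the following conditions are equivalent:
\item[(i)] $K$ is scattered;
\item[(ii)] Every infinite dimensional $\infty$-dispersed subspace of $\Co(K)$ contains an infinite dimensional SPR subspace;
\item[(iii)] Every infinite dimensional $(n+1)$-dispersed subspace of $\Co(K)$ contains an infinite dimensional $n$-dispersed subspace.
\end{theorem}
\begin{proof}
We use the theorem of Pe\l czy\'nski and Semadeni \cite{ps}: if $K$ is scattered, every infinite dimensional subspace of $\Co(K)$ contains a copy of $c_0$, and otherwise $K$ maps continuously onto $[0,1]$.

(i)$\Rightarrow$(ii) now follows from Propositions \ref{over}(ii) and \ref{czero}, and (ii)$\Rightarrow$(iii) is clear.

(iii)$\Rightarrow$(i): If $K$ is not scattered, $\Co[0,1]$ is lattice isometric to a sublattice of $\Co(K)$, and Theorem \ref{main}(i) contradicts (iii).
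\end{proof}

\begin{question}
Which Banach lattices, not necessarily $\sigma$-order complete, satisfy condition (iii) of Theorem \ref{oc}? Does the answer depend on $n$?
\end{question}

\begin{bibsection}
\begin{biblist}

\bib{ak}{book}{
 author={Albiac, Fernando},
 author={Kalton, Nigel J.},
 title={Topics in Banach space theory},
 edition={2},
 publisher={Springer},
 date={2016},
}

\bib{ad}{article}{
 author={Argyros, S. A.},
 author={Deliyanni, I.},
 title={Examples of asymptotic $\ell_1$ Banach spaces},
 journal={Trans. Amer. Math. Soc.},
 volume={349},
 date={1997},
 pages={973--995},
}

\bib{am}{article}{
 author={Argyros, S. A.},
 author={Motakis, P.},
 title={On the complete separation of asymptotic structures in Banach spaces},
 journal={Adv. Math.},
 volume={362},
 date={2020},
 pages={Paper No. 106962},
}

\bib{bil}{article}{
 author={Bilokopytov, Eugene},
 title={Disjointly non-singular operators and various topologies on Banach lattices},
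 journal={arXiv:2501.03866},
 date={2025},
}

\bib{djt}{book}{
 author={Diestel, J.},
 author={Jarchow, H.},
 author={Tonge, A.},
 title={Absolutely summing operators},
 publisher={Cambridge University Press},
 date={1995},
}

\bib{fopt}{article}{
 author={Freeman, D.},
 author={Oikhberg, T.},
 author={Pineau, B.},
 author={Taylor, M. A.},
 title={Stable phase retrieval in function spaces},
 journal={Math. Ann.},
 volume={390},
 date={2024},
 pages={1--43},
}

\bib{gh}{article}{
 author={Garc\'ia-S\'anchez, Enrique},
 author={de Hevia, David},
 title={Isometric embeddings into $C(K)$-spaces doing stable phase retrieval},
 journal={arXiv:2512.08110},
 date={2025},
}

\bib{ght}{article}{
 author={Garc\'ia-S\'anchez, Enrique},
 author={de Hevia, David},
 author={Taylor, Mitchell},
 title={On the existence of large subspaces of $C(K)$ that perform stable phase retrieval},
 journal={arXiv:2512.08114},
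 date={2025},
}

\bib{gmm}{article}{
 author={Gonz\'alez, Manuel},
 author={Mart\'inez-Abej\'on, Antonio},
 author={Martin\'on, Antonio},
 title={Disjointly non-singular operators on Banach lattices},
 journal={J. Funct. Anal.},
 volume={280},
 date={2021},
 pages={Paper No. 108944},
}

\bib{gm2}{article}{
 author={Gonz\'alez, Manuel},
 author={Martin\'on, Antonio},
 title={Disjointly non-singular operators: extensions and local variations},
 journal={J. Math. Anal. Appl.},
 volume={530},
 date={2024},
 pages={Paper No. 127685},
}

\bib{gowm}{article}{
 author={Gowers, W. T.},
 author={Maurey, B.},
 title={The unconditional basic sequence problem},
 journal={J. Amer. Math. Soc.},
 volume={6},
 date={1993},
 pages={851--874},
}

\bib{james}{article}{
 author={James, Robert C.},
 title={Uniformly non-square Banach spaces},
 journal={Ann. of Math. (2)},
 volume={80},
 date={1964},
 pages={542--550},
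}

\bib{loz}{article}{
 author={Lozanovskii, G. Ya.},
 title={On some Banach lattices},
 journal={Siberian Math. J.},
 volume={10},
 date={1969},
 pages={419--431},
}

\bib{mn}{book}{
 author={Meyer-Nieberg, Peter},
 title={Banach lattices},
 publisher={Springer-Verlag, Berlin},
 date={1991},
}

\bib{os}{article}{
 author={Odell, E.},
 author={Schlumprecht, Th.},
 title={The distortion problem},
 journal={Acta Math.},
 volume={173},
 date={1994},
 pages={259--281},
}

\bib{os2}{article}{
 author={Odell, E.},
 author={Schlumprecht, Th.},
 title={A Banach space block finitely universal for monotone bases},
 journal={Trans. Amer. Math. Soc.},
 volume={352},
 date={2000},
 pages={1859--1888},
}

\bib{ps}{article}{
 author={Pe{\l}czy\'nski, A.},
 author={Semadeni, Z.},
 title={Spaces of continuous functions. III. Spaces $C(\Omega)$ for $\Omega$ without perfect subsets},
 journal={Studia Math.},
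 volume={18},
 date={1959},
 pages={211--222},
}

\bib{sch}{article}{
 author={Schlumprecht, Th.},
 title={An arbitrarily distortable Banach space},
 journal={Israel J. Math.},
 volume={76},
 date={1991},
 pages={81--95},
}

\end{biblist}
\end{bibsection}
\end{document}
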